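# Storage Cycles and the Relaxation Gap of Day-Ahead Hydro Bidding

Claude

*Autonomous unpublished manuscript*

Approximate dual dynamic programming values stored water through a relaxed problem in which each day is dispatched with its prices known. The actual operator must submit a separate bidding curve for every hour, pay for deviations, and respect minimum loads. We ask how much the relaxation overstates the optimal profit when breakpoints may be chosen freely. Consider one pumped-storage reservoir whose turbine capacity exceeds its inflow by a fixed margin, under regular price noise such as independent t-distributed errors with finite mean. We prove that the gap equals, up to constant factors and an additive constant, the expected number of times that an optimal relaxed policy takes the reservoir from full to empty. It also equals, in the same sense, the marginal value of reservoir volume. The constants do not depend on the horizon $T$, the probability lattice, or the volume $Q$. For identically distributed days with continuous positive price densities and scarce water, one plus the gap is of order $1+T/Q^3$. For convergent networks of sufficiently large reservoirs, started away from their limits, and arbitrary integrable prices, the gap is at most the value of logarithmically many days of volume plus a logarithmic term.

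*Key words:* OR in Energy, Hydro Storage, Day-Ahead Bidding, Markov Decision Processes

## 1. Introduction

A storage plant earns its money by comparing the prices of different hours. An hourly bidding curve cannot express such a comparison, because the volume that clears in one hour depends only on the price of that hour. The operator may therefore sell water that she has failed to pump, and must then cover the difference in a thin intraday market.

Löhndorf, Wozabal and Minner (2013), henceforth LWM, model this problem over a year and solve it by approximate dual dynamic programming (ADDP). They compute water values from a relaxed problem with neither an intraday price response nor minimum loads. Bidding curves are then irrelevant, and each day is dispatched with all its prices known. In their case study, the relaxed value is within about one percent of the simulated profit. Large minimum loads hardly matter, and the plants almost always pump fully, generate fully, or stand still. Their error bound concerns the solution of the relaxed problem, and it leaves open what determines the error of the relaxation itself.

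Since the relaxation grants an advantage on every day, one might expect the error to grow with the number of days. For a single pumped-storage reservoir under Assumption 1 below, we show that it grows with the number of storage cycles instead:
$$1+\text{gap}\;\asymp\;1+\text{marginal value of volume}\;\asymp\;1+\text{expected number of full cycles}.$$
This holds instance by instance, for any probability lattice. A seasonal reservoir thus loses a bounded amount per cycle, however long the cycle lasts. The upper bound is attained by a policy that uses only the three operating states seen by LWM and never trades intraday.

Bidding models for hydropower have been developed by Pritchard et al. (2005) and Fleten and Kristoffersen (2007), among others. Löhndorf and Wozabal (2023) compute upper bounds for multi-market bidding by information relaxation. Cruise et al. (2019) analyze storage through multipliers that change only when the store is full or empty. We know of no earlier result that gives the order of the gap studied here.

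The closest theory concerns bid prices and online allocation. Talluri and van Ryzin (1998) bound the loss of bid prices by $O(\sqrt T)$ against a fluid relaxation. With continuous rewards, logarithmic or polylogarithmic regret against hindsight is achievable, and a logarithm is in general unavoidable (Lueker 1998, Jiang et al. 2022). Anunrojwong et al. (2026) study online trading with storage against hindsight. Wang and Wang (2022) obtain constant regret against the dynamic optimum in a stationary pricing problem, and Akan and Ata (2009) characterize bid prices as martingales. Our setting adds a within-day information advantage, an arbitrary Markov environment, and limits that bind repeatedly. A fluid benchmark is too weak for it: for identical days, the relaxed problem already falls short of the fluid value by order $Q^{-2}$ per day, while the gap is of order $Q^{-3}$.

Section 2 states the model. Section 3 proves the cycle law, and Section 4 proves an upper bound for networks. Section 5 derives explicit rates, and Section 6 concludes.

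## 2. Model Formulation

### 2.1. Assumptions

We follow LWM with discount factor one. There are $T$ days of $H$ hours. The environment $(S_t)$ is a finite, possibly non-homogeneous Markov chain with fixed $S_1$. It determines the hourly inflow vector $\mathrm{IN}\ge0$ of day $t$. Given the chain, the daily price vectors are independent, and the law of the vector $p=(p_1,\dots,p_H)$ of day $t$ depends only on $(t,S_t)$.

Reservoir $j\in\{1,\dots,J\}$ has volume $Q_j$ and at most one downstream neighbor. In hour $h$, the operator chooses a discharge $d_{hj}\in[0,\bar d_j]$, a pump flow $c_{hj}\in[0,\bar c_j]$ and a spill $o_{hj}\ge0$. A running machine may be subject to a minimum load. With $u_h=d_h-c_h$, the levels satisfy
$$r_h=r_{h-1}+\mathrm{IN}-B(u_h+o_h),\qquad 0\le r_{hj}\le Q_j .$$
Column $j$ of $B$ has $1$ in row $j$ and $-1$ in the row of the downstream neighbor, if there is one. Since $B^{-1}\ge0$, it is always feasible to stop all machines and spill the inflows. Day $t$ starts at $R_{t-1}$ and ends at $R_t$. The terminal value $\Phi:\mathbb R^J\to\mathbb R$ is concave and $\Lambda_0$-Lipschitz in the maximum norm.

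After observing $S_t$, the operator submits nondecreasing bidding curves $X_1,\dots,X_H$. She then observes $p$ and chooses the dispatch. With positive conversion factors $\eta_j^\pm$, the output is $y_h=\sum_j(\eta_j^+d_{hj}-\eta_j^-c_{hj})$. The day's profit is
$$\sum_h p_hy_h-\beta\sum_h\big(y_h-X_h(p_h)\big)^2,$$
where $\beta>0$ is the intraday price response. We call the first sum the revenue.

Denote by $D=H\sum_j(\bar d_j+\bar c_j)$ the daily flow capacity. Let $\bar y$ be the largest possible $|y_h|$, and let $\rho<\infty$ bound $\mathbb E[\bar y\sum_h|p_h|\mid S_t]$ in all states.

LWM fix the breakpoints of the curves to keep their daily problem tractable. We leave them free, and return to this difference in Section 5.

DEFINITION 1. (Threshold Bid) Under the threshold bid $\theta\in\mathbb R^J$, turbine $j$ runs fully if $\eta_j^+p_h>\theta_j$, pump $j$ runs fully if $\eta_j^-p_h<\theta_j$, and each machine is off otherwise. The curve $X_h$ equals the resulting output.

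Such a bid respects all minimum loads and incurs no intraday cost. Replacing each jump by a steep ramp changes the expected profit arbitrarily little, so two breakpoints per machine suffice.

### 2.2. Relaxed Problem

DEFINITION 2. (Relaxation Gap) Let $V^\pi$ be the value of a policy $\pi$ and $V=\sup_\pi V^\pi$. Let $W$ be the optimal value with $\beta=0$ and without minimum loads. The relaxation gap is $\Delta=W-V$.

LWM write $V'$ for $W$. The relaxed value functions satisfy
$$v_t(S,R;p)=\max\Big\{\sum_hp_hy_h+\bar W_t(S,r_H)\Big\},\qquad W_t(S,R)=\mathbb E[v_t(S,R;p)\mid S_t=S],$$
where $\bar W_t(S,\cdot)=\mathbb E[W_{t+1}(S_{t+1},\cdot)\mid S_t=S]$ and $\bar W_T=\Phi$. Define the regret of a policy on day $t$ as
$$g_t=v_t(S_t,R_{t-1};p)-\text{profit on day }t-\bar W_t(S_t,R_t).$$
It is the sum of a nonnegative dispatch error and the intraday cost. The usual telescoping argument (cf. Vera and Banerjee 2021) gives
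$$W-V^\pi=\mathbb E\sum_tg_t. \tag{1}$$

## 3. A Single Reservoir

ASSUMPTION 1.

(i) $J=1$, $H\ge2$, $\bar c,\bar d>0$, $\eta^+\le\eta^-$, $Q\ge\bar d$, and $\Phi$ is nondecreasing.

(ii) $\mathrm{IN}\le\bar d-\delta$ in every state, for some $\delta>0$.

(iii) Given $S_t$ and the other prices of the day, the law of $p_h$ belongs to a fixed family $\mathcal F$. This family is uniformly integrable, has densities bounded by $\bar f$, and satisfies $\inf_{\mathcal F}\mathbb P(p_h<0)>0$ and $\inf_{\mathcal F}\mathbb P(p_h>x)>0$ for every $x$.

Part (iii) holds if prices are uniformly bounded state-dependent means plus independent errors from finitely many t-distributions with finite mean. LWM draw their price scenarios from laws of this type.

A *constant* may depend on $H,\bar c,\bar d,\eta^\pm,\beta,\delta,\Lambda_0$ and $\mathcal F$. It may not depend on $T$, $Q$, $R_0$, the lattice, the inflows or the minimum loads. The letter $C$ denotes a constant that may change from line to line, and $\asymp$ denotes equality up to constant factors.

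Postponing a spill never lowers a level. We may therefore restrict attention to policies that spill only on overflow, and we do so whenever we count days or cycles. Under such a policy, the level moves by at most $D$ within a day. Policies constructed for comparison may spill freely.

For $a\le Q$, let $W^a$ be the relaxed value when the level must stay in $[a,Q]$ and starts at $\max\{R_0,a\}$. We call $a$ the floor. The map $a\mapsto W^a$ is concave for $a\le0$, so the *marginal value of volume*
$$m=\lim_{\varepsilon\downarrow0}\,(W^{-\varepsilon}-W)/\varepsilon$$
exists.

### 3.1. Water Values

Although prices are unbounded, the pump keeps water values bounded.

PROPOSITION 1. *Under Assumption 1, there is a constant $\Lambda$ such that, for every floor, all $W_t(S,\cdot)$ and $\bar W_t(S,\cdot)$ are concave, nondecreasing and $\Lambda$-Lipschitz.*

*Proof.* Translate the floor to $0$, extend functions as constants above the top level, and write $\partial$ for the right derivative. For a scalar price $p$, define on the reservoir range
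$$(A_pF)(r)=\max\{p(\eta^+d-\eta^-c)+F(r+\mathrm{IN}-d+c):\ r+\mathrm{IN}-d+c\ge0\}.$$
This operator preserves concavity and monotonicity, and $v_t=A_{p_1}\cdots A_{p_H}\bar W_t$. Moreover,
$$\partial(A_pF)(r)\le\max\{\eta^-p^+,\ \partial F(r+\bar c)\},\qquad \partial(A_pF)(r)\le\partial F(r-\bar d)\ \text{ if }r\ge\bar d. \tag{2}$$
To see this, take an optimal dispatch at $r+\varepsilon$. For the second bound, use it unchanged at $r$. For the first, lower $u=d-c$ by $\varepsilon$, stopping if $u$ reaches $-\bar c$. This costs at most $\eta^-p^+$ per unit, and any remainder lowers the final level to $r+\mathrm{IN}+\bar c$.

By uniform integrability, choose $L\ge\Lambda_0$ with
$$e^{-\bar c/\bar d}+e\sup_{\mathcal F}\mathbb P(\eta^-p>L)+e\sup_{\mathcal F}\mathbb E(\eta^-p-L)^+\le1.$$
Suppose that $F$ depends only on the later prices of the day and that $\mathbb E(\partial F(r)-L)^+\le e^{-r/\bar d}$ for all $r\ge0$. By (2),
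$$(\partial(A_pF)(r)-L)^+\le(\partial F(r+\bar c)-L)^++\mathbf 1_{\{r\ge\bar d,\ \eta^-p>L\}}(\partial F(r-\bar d)-L)^++\mathbf 1_{\{r<\bar d\}}(\eta^-p-L)^+ .$$
By the choice of $L$, the expectation is again at most $e^{-r/\bar d}$. This bound holds for $\Phi$, and by Jensen's inequality it survives averaging over prices and states. Backward induction gives the claim with $\Lambda=L+1$. □

### 3.2. Losses near the Floor

Let $N_K(\pi)$ be the expected number of days that start at a level of at most $K$. A run of high prices empties a low reservoir. Once it is empty, the right volume for the second hour depends on the price of the first.

PROPOSITION 2. *Under Assumption 1, for every $K>0$ there is a constant $C_K$ such that*

*(a) $N_K(\pi)\le C_K(1+W-V^\pi)$ for every bidding policy $\pi$;*

*(b) $N_K(\pi^*)\le C_K(1+m)$ for every optimal relaxed policy $\pi^*$.*

*Proof.* Call a price $p$ high if $\eta^+p\ge\Lambda+1$. By Assumption 1(iii), there are a bounded interval $I$ of high prices and a $q>0$ such that each of the events $\{p\in I\}$, $\{p<0\}$ and $\{\eta^+p\ge\eta^-\sup I+1\}$ has probability at least $q$ under every law in $\mathcal F$.

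*A day of high prices.* Let such a day lead from $R$ to $R'$ with regret $g$, and put $s_h=\bar d-u_h$. After the last hour with $s_h>0$, the level only falls. We can therefore raise $u_h$ in that hour by $\min\{s_h,R'\}$, with a net gain of at least one per unit. Repeating this step shows that $g\ge\min\{R',\sum_hs_h\}$. Since $R'\le R-H\delta+\sum_hs_h$, we obtain
$$R'\le(R-H\delta)^++g.$$
Put $k=\lceil(K+\bar d)/(H\delta)\rceil$. If $R_{t-1}\le K+\bar d$ and all prices on days $t,\dots,t+k-1$ are high, then
$$R_{t+k-1}\le g_t+\dots+g_{t+k-1}. \tag{3}$$
Such a run has conditional probability at least $q^{Hk}$.

*Part (b).* Run $\pi^*$ in the relaxed problem with floor $-\varepsilon$, where $0<\varepsilon\le\bar d$. Its height above that floor is always at least $\varepsilon$. Applying (1) and (3) to this problem and summing over $t\le T-k$ gives
$$k(W^{-\varepsilon}-W)\ge\varepsilon q^{Hk}(N_K(\pi^*)-k).$$
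Divide by $\varepsilon$ and let $\varepsilon\downarrow0$.

*Part (a).* Put $\alpha=\min\{\delta,\bar c\}$. Consider a day that starts at $R\le\alpha/4$, with $p_2\in I$ and $p_3,\dots,p_H<0$. By (2), the relaxed continuation value is $\Lambda$-Lipschitz after hour 2 and $\eta^-p_2$-Lipschitz after hour 1. Note that $y_2\le\eta^+u_2$.

Suppose first that $p_1<0$. Pumping fully in hour 1, with the turbine off, earns no less and leaves a level of at least $\max\{r_1,\alpha\}$. In hour 2 we can then discharge $u^*=\max\{u_2,\mathrm{IN}+\alpha\}$ without pumping. The gain is at least
$$p_2(\eta^+u^*-y_2)-\Lambda(u^*-u_2)\ge u^*-y_2/\eta^+.$$
Hence
$$y_2/\eta^+\ge\mathrm{IN}+\alpha-g. \tag{4}$$

Suppose instead that $\eta^+p_1\ge\eta^-\sup I+1$. Raising $u_1$ gains at least one per unit, so $g\ge\min\{r_1,\bar d-u_1\}\ge r_1-R$. As $u_2\le r_1+\mathrm{IN}$,
$$y_2/\eta^+\le\mathrm{IN}+\alpha/4+g. \tag{5}$$

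The volume $X_2(p_2)$ is the same in both cases. If $X_2(p_2)/\eta^+\le\mathrm{IN}+5\alpha/8$, consider the first case, and otherwise the second. By (4) or (5), either $g\ge\alpha/8$ or $|y_2-X_2(p_2)|\ge\eta^+\alpha/4$. With conditional probability at least $q^H$, therefore,
$$g\ge g_0:=\min\{\alpha/8,\ \beta(\eta^+\alpha/4)^2\}.$$

After the run in (3), either its regrets sum to at least $\alpha/4$, or the next day starts at a level of at most $\alpha/4$. Thus $R_{t-1}\le K$ implies that $g_t+\dots+g_{t+k}$ has conditional mean at least $q^{H(k+1)}g_0$. Summing over $t\le T-k$ and using (1) gives
$$(k+1)(W-V^\pi)\ge q^{H(k+1)}g_0\,(N_K(\pi)-k).\qquad\square$$

### 3.3. Smoothed Value Function

We next show that a fixed reserve of volume pays for all errors of hourly bidding, whatever the horizon. The bids are read off the envelope of Moreau (1965),
$$(MF)(x)=\max_z\Big\{F(z)-\frac{(z-x)^2}{2\kappa}\Big\}.$$
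We choose the threshold equal to the mean of the water value that it produces at the end of the day. The bidding error is then at most a multiple of the variance of that water value. The envelope contributes a multiple of the same variance with the opposite sign.

PROPOSITION 3. *Under Assumption 1, there are constants $K_0$ and $C$ such that, if $Q\ge K_0$, some bidding policy earns at least $W^{K_0}-C$. In every hour this policy pumps fully, generates fully, or stands still, and it never trades intraday.*

*Proof.* Choose $\Lambda_1\ge\Lambda$ with $H\bar c(\Lambda_1-\tfrac12)\ge\Lambda D+2\rho$. Let $q_1>0$ bound both $\mathbb P(p<0)$ and $\mathbb P(\eta^+p>\Lambda_1+1)$ from below on $\mathcal F$. Put
$$\kappa=\max\{D,\ 2D\bar f/(\eta^+q_1)\},\qquad K_0=\kappa\Lambda_1+2D .$$
In this proof, $W_t$ and $\bar W_t$ refer to the floor $K_0$. They are extended by $-\infty$ below $K_0$ and as constants above $Q$.

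Fix $(t,S)$ and write $F=\bar W_t(S,\cdot)$. The function $MF$ is concave, nondecreasing, continuously differentiable, and constant above $Q$. If $w=(MF)'(x)$, the maximizer is $x+\kappa w$, and $w$ is a supergradient of $F$ there. Consequently,
$$0\le w\le\max\{\Lambda,(K_0-x)/\kappa\},\qquad F(z)\le MF(x)+w(z-x)-\tfrac\kappa2w^2\quad\forall z. \tag{6}$$

We claim that for every $x\in[D,Q]$ there is a bid of the stated kind for which $x'=x+H\,\mathrm{IN}-\sum_hu_h$ satisfies
$$\mathbb E\Big[\sum_hp_hy_h+MF(x')\Big]\ge MW_t(S,x). \tag{7}$$

*Case $x<2D$.* Pump all day at any price, so that $x'=x+s$ with $H\bar c\le s\le D$. Since $K_0-x\ge\kappa\Lambda_1$, we have $MW_t(S,x)=W_t(S,K_0)-(K_0-x)^2/(2\kappa)$. Also $W_t(S,K_0)\le F(K_0)+\Lambda D+\rho$, the expected revenue is at least $-\rho$, and
$$MF(x')\ge F(K_0)-\frac{(K_0-x-s)^2}{2\kappa}\ge F(K_0)-\frac{(K_0-x)^2}{2\kappa}+H\bar c(\Lambda_1-\tfrac12).$$
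The choice of $\Lambda_1$ gives (7).

*Case $x\ge2D$.* Use a threshold bid $\theta\in[0,\Lambda_1+1]$ and let $w=(MF)'(x')$. Since $x'\ge D$, (6) gives $w\in[0,\Lambda_1+1]$. Prices have no atoms, so $\mathbb Ew$ is continuous in $\theta$. Choose $\theta$ with $\theta=\mathbb Ew$.

The maximum of $p_hy_h-wu_h$ over all hourly dispatches is
$$\varphi(p_h,w)=\bar d(\eta^+p_h-w)^++\bar c(w-\eta^-p_h)^+ .$$
Let $e_h=\varphi(p_h,w)-(p_hy_h-wu_h)$ be the shortfall of our bid. Fix the prices of the other hours. Then $w$ is monotone in $p_h$, and it takes each of its two extreme values with probability at least $q_1$. Let $Y$ be the larger of their distances from $\theta$. Then $|w-\theta|\le Y$, and the conditional mean of $(w-\theta)^2$ is at least $q_1Y^2$.

The turbine contributes to $e_h$ only if $\eta^+p_h$ lies between $\theta$ and $w$. Its contribution is then $\bar d|\eta^+p_h-w|\le\bar d(Y-|\eta^+p_h-\theta|)^+$, and this bound has conditional mean at most $\bar d\bar fY^2/\eta^+$. The pump is treated in the same way. Hence
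$$\mathbb E\sum_he_h\le\frac{D\bar f}{\eta^+q_1}\operatorname{Var}(w)\le\frac\kappa2\operatorname{Var}(w). \tag{8}$$

Now take any $z_0\in[K_0,Q]$. A relaxed dispatch $(y^*,u^*)$ from $z_0$ ends at some $z\le z_0+H\,\mathrm{IN}-\sum_hu_h^*$. Applying (6) at $x'$ gives
$$\sum_hp_hy_h^*+F(z)\le\sum_h(p_hy_h+e_h)+MF(x')+w(z_0-x)-\tfrac\kappa2w^2 .$$
Maximize over the dispatch and take expectations. Since $\mathbb Ew^2=\theta^2+\operatorname{Var}(w)$, the variance cancels the shortfall by (8), and
$$W_t(S,z_0)-\mathbb E\Big[\sum_hp_hy_h+MF(x')\Big]\le\theta(z_0-x)-\tfrac\kappa2\theta^2\le\frac{(z_0-x)^2}{2\kappa}.$$
Because $x\le Q$, the maximum that defines $MW_t(S,x)$ is attained in $[K_0,Q]$. This proves (7).

*The policy.* Let $x$ stand for the actual level plus $D$. Start from $x_0=\min\{R_0+D,Q\}$, spilling any excess in the first hour. Use the bids above, and spill in the last hour of each day so that $x_t=\min\{x',Q\}$. Then $x$ stays in $[D,Q+D]$ in every hour, so the policy is feasible.

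The envelope of an average is at most the average of the envelopes, and the final spill of a day leaves the envelopes unchanged. Thus (7) telescopes: expected total revenue plus $\mathbb E\,M\bar W_T(x_T)$ is at least $MW_1(S_1,x_0)$. Finally,
$$MW_1(S_1,x_0)\ge W^{K_0}-\frac{K_0^2}{2\kappa},\qquad M\bar W_T(x)\le\Phi(x-D)+\Lambda_0D+\frac{\kappa\Lambda_0^2}2 .\qquad\square$$

### 3.4. Storage Cycles

DEFINITION 3. (Storage Cycle) The number of cycles of a level path is the largest $k$ for which there are hours $\tau_1<\sigma_1<\dots<\tau_k<\sigma_k$ with level $Q$ at each $\tau_i$ and level $0$ at each $\sigma_i$.

THEOREM 1. *Let Assumption 1 hold. Let $Z$ be the expected number of cycles of any optimal relaxed policy $\pi^*$ that spills only on overflow. Then*
$$1+\Delta\ \asymp\ 1+m\ \asymp\ 1+Z .$$

*Proof.* We first establish two inequalities. For $0<a\le Q$ and any policy $\pi$ of either problem,
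$$W^a\ge V^\pi-\rho N_{a+D}(\pi), \tag{9}$$
$$m\le(W-W^a)/a+2\Lambda . \tag{10}$$

For (9), follow the level path $\max\{r_h,a\}$. Each of its increments is a multiple in $[0,1]$ of the original increment. It is therefore realized by a convex combination of the original dispatch and of standing still while spilling the inflow. The dispatch changes only on days that start at a level of at most $a+D$, and the terminal value does not fall.

For (10), let $\hat W(a)$, $a\le Q$, be the relaxed value with floor $a$ and initial level $R_0+a(1-R_0/Q)$. Mixing policies shows that $\hat W$ is concave. By Proposition 1, $|\hat W(a)-W^a|\le\Lambda|a|$. Comparing the slopes of $\hat W$ on $[-\varepsilon,0]$ and $[0,a]$ gives (10). In particular, $m$ is finite.

*Gap and marginal value.* Put $N^*=N_{K_0+D}(\pi^*)$. By Proposition 2(b),
$$N^*\le C_1(1+m) \tag{11}$$
for a constant $C_1$. If $Q\ge K_0$, Proposition 3 and (9) give $\Delta\le C+\rho N^*$. If $Q<K_0$, then $N^*=T$, and standing still gives $\Delta\le\rho T+\Lambda_0K_0$. In both cases, $\Delta\le C(1+m)$.

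Conversely, take $a=\bar d$. For every bidding policy $\pi$, (9), (10) and Proposition 2(a) give $m\le C(1+W-V^\pi)$. Hence $m\le C(1+\Delta)$.

*Marginal value and cycles.* A cycle can end only on a day that starts at a level of at most $D$. Thus $Z\le HN^*\le C(1+m)$.

For the converse, fix $0<a<\min\{Q/2,K_0\}$ and imitate $\pi^*$ with floor $a$. Spill on overflow, and whenever the level would fall below $a$, cut the discharge by the shortfall $k_h$. This is possible because $k_h\le u_h\le d_h$ whenever $k_h>0$.

The difference between the new and the original level stays in $[0,a]$. It rises by $k_h$ at a cut, and the original level is then at most $a$. It falls only on overflow, and the original level is then at least $Q-a$. Hence $\sum k_h\le a(1+Z_a)$, where $Z_a$ counts the passages of the original path from $[Q-a,Q]$ to $[0,a]$.

For any $P>0$, a cut costs at most $\eta^+(Pk_h+a(p_h-P)^+)$, and cuts occur only on days counted by $N^*$. With $\tau(P)=\sup_{\mathcal F}\mathbb E(p-P)^+$, we obtain
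$$(W-W^a)/a\le\eta^+P(1+\mathbb EZ_a)+\eta^+H\tau(P)N^* .$$
As $a\downarrow0$, bounded convergence gives $\mathbb EZ_a\to Z$. Choose the constant $P$ so that $\eta^+H\tau(P)C_1\le1/2$. Then (10) and (11) yield $m\le C(1+Z)$. □

## 4. Reservoir Networks

We now drop Assumption 1. The network is any convergent one and the price laws are arbitrary, so the finite scenario samples of LWM are included.

The argument for (8) does not extend, because the effects of two machines on a water value can cancel. We instead smooth by a random shift of the reservoir levels. As in Kalai and Vempala (2005), we use the fact that a small translation changes a Laplace density by a factor close to one.

Fix $n\ge2$. Let $\xi=\xi_1+\dots+\xi_n$, where the $\xi_k\in\mathbb R^J$ are independent with density proportional to $\exp(-\|z\|_1/(5D))$. Denote by $\operatorname{rev}(p,\theta)$ the revenue of a threshold bid and by $U(p,\theta)=\sum_hu_h$ its total flow.

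PROPOSITION 4. *Let $F:\mathbb R^J\to[-\Omega,\Omega]$ be Lebesgue measurable. There is a random threshold vector $\theta$, defined jointly with $\xi$ and without reference to prices, with the following property. For every $p$ and every dispatch within the machine capacities, with revenue $\operatorname{rev}^*$ and total flow $U^*$,*
$$\mathbb E\big[\operatorname{rev}(p,\theta)+F(\xi-U(p,\theta))\big]\ge\operatorname{rev}^*+\mathbb EF(\xi-U^*)-2^{-n}\Omega .$$

*Proof.* Put
$$F_k(x)=\mathbb EF(x+\xi_1+\dots+\xi_k),\qquad Y_k=\xi_{k+1}+\dots+\xi_n,\qquad\theta^k=\nabla F_k(Y_k).$$
For $k\ge1$, the function $F_k$ is continuously differentiable with partial derivatives bounded by $\Omega/(5D)$. For $k\ge2$, we have $\nabla F_k(y)=\mathbb E\nabla F_{k-1}(y+\xi_k)$. A translation by $\|s\|_1\le D$ changes the density of $\xi_k$ by a relative amount of at most $e^{1/5}-1<1/4$. For every real $v$, therefore,
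$$|\partial_jF_k(y+s)-\partial_jF_k(y)|\le\tfrac14\,\mathbb E|\partial_jF_{k-1}(y+\xi_k)-v|. \tag{12}$$

Bid $\theta^k$ with $k\ge2$, and condition on $Y_k$. This replaces $F(\xi-\cdot)$ by $F_k(Y_k-\cdot)$. Let $i$ range over pairs of a machine and an hour. Denote by $j$ its reservoir, by $q_i$ its flow capacity, and by $v_i$ its conversion factor times the price. Put $\sigma_i=1$ for a turbine and $\sigma_i=-1$ for a pump. Let $a_i,a_i^*\in[0,1]$ be its utilization under the bid and under the given dispatch. The conditional advantage of the bid is
$$\sum_iq_i(a_i-a_i^*)\,\sigma_i(v_i-\bar w_j),$$
where $\bar w$ is the average of $\nabla F_k$ on the segment from $Y_k-U^*$ to $Y_k-U(p,\theta^k)$. This segment lies within $\ell_1$-distance $D$ of $Y_k$.

Fix $i$ and put $G_k=\sigma_i(v_i-\theta_j^k)$. Then $a_i=\mathbf 1_{\{G_k>0\}}$ and $G_k=\mathbb E[G_{k-1}\mid Y_k]$. Define
$$\gamma_k=(1-a_i^*)\,\mathbb EG_k^++a_i^*\,\mathbb EG_k^-\ge0,$$
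so that $\mathbb E[(a_i-a_i^*)G_k]=\gamma_k$. By (12), $|\bar w_j-\theta^k_j|\le\frac14\mathbb E[|G_{k-1}|\mid Y_k]$. The conditional expectation here is at most $2\mathbb E[G_{k-1}^+\mid Y_k]$ if $G_k>0$, and at most $2\mathbb E[G_{k-1}^-\mid Y_k]$ otherwise. The mean of term $i$ is thus at least $q_i(\gamma_k-\gamma_{k-1}/2)$.

Now draw $k\in\{2,\dots,n\}$ independently, with probability proportional to $2^k$. The weighted sum telescopes:
$$\sum_{k=2}^n2^k(\gamma_k-\gamma_{k-1}/2)=2^n\gamma_n-2\gamma_1\ge-2\,\mathbb E|\theta_j^n-\theta^1_j|\ge-\frac{4\Omega}{5D}.$$
The weights sum to at least $2^n$, and $\sum_iq_i=D$. The claim follows. □

Put $\mathcal R(K)=\prod_j[K,Q_j-K]$, and let $W^{[K]}$ be the relaxed value when all levels must stay in $\mathcal R(K)$. From now on, let
$$\Omega=T\rho+\max_{\mathcal R(0)}\Phi-\min_{\mathcal R(0)}\Phi .$$

THEOREM 2. *In the model of Section 2, let $n\ge2$ and $K=(40Jn+2)D$, and suppose that $R_0\in\mathcal R(K)$. Then*
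$$\Delta\le W-W^{[K]}+\Lambda_0K+7T\Omega\,2^{-n}.$$
*The bound holds even if the operator may only submit threshold bids or stand still.*

*Proof.* Normalize $\min_{\mathcal R(0)}\Phi=0$. Put $b=20JDn$, so that $K=2b+2D$, and $\varepsilon=2^{-n}\Omega$. Each coordinate of $B\xi$ is a sum of at most $Jn$ independent Laplace variables $\zeta$ with $\mathbb Ee^{\zeta/(10D)}=4/3$. The event $\mathcal G=\{\|B\xi\|_\infty\le b\}$ therefore fails with probability at most $2J(4/3)^{Jn}e^{-2Jn}\le2^{-n}$.

*An auxiliary problem.* If a day starts at $R\notin\mathcal R(b+2D)$, the process stops with no further payoff. Otherwise the operator submits a threshold bid. After seeing the prices, she chooses a total spill $o\ge0$ such that the next state $R+H\,\mathrm{IN}-B(U+o)$ lies in $\mathcal R(b+D)$. The choice $o=HB^{-1}\mathrm{IN}$ is always admissible. The terminal payoff is $\Phi$ on $\mathcal R(0)$ and zero elsewhere.

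Denote the value functions by $\Psi_t$ and their post-decision versions by $\bar\Psi_t$. They are bounded by $\Omega$ in absolute value. They are also upper semianalytic, and hence Lebesgue measurable (Bertsekas and Shreve 1978, Chapter 7).

*One day.* Fix $S$ and $R\in\mathcal R(K)$. Let $F(x)$ be the supremum of $\bar\Psi_t(S,\cdot)$ over those points $R+H\,\mathrm{IN}+B(x-o)$, $o\ge0$, that lie in $\mathcal R(b+D)$. Put $F(x)=0$ if there is no such point. Let the optimal dispatch of the problem $W^{[K]}$ at prices $p$ have revenue $\operatorname{rev}^*$, flow $U^*$ and final state $R^*\in\mathcal R(K)$. On $\mathcal G$,
$$\Psi_t(S,R+B\xi)=\sup_\theta\mathbb E_p[\operatorname{rev}(p,\theta)+F(\xi-U(p,\theta))],\qquad F(\xi-U^*)\ge\bar\Psi_t(S,R^*+B\xi).$$
Off $\mathcal G$, these two relations fail by at most $\Omega$ and $2\Omega$, respectively. Proposition 4 therefore gives
$$\mathbb E\,\Psi_t(S,R+B\xi)\ge\mathbb E\big[\operatorname{rev}^*+\bar\Psi_t(S,R^*+B\xi)\big]-4\varepsilon .$$
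The mean terminal payoff at $R+B\xi$ is at least $\Phi(R)-\Lambda_0b-\varepsilon$. By backward induction,
$$\mathbb E\,\Psi_1(S_1,R_0+B\xi)\ge W^{[K]}-\Lambda_0b-(4T+1)\varepsilon .$$
Conditioning on $\mathcal G$ changes the left-hand side by at most $2\varepsilon$. Hence some $z$ with $\|z\|_\infty\le b$ satisfies $\Psi_1(S_1,R_0+z)\ge W^{[K]}-\Lambda_0b-7T\varepsilon$.

*Implementation.* Take a nearly optimal auxiliary policy from $R_0+z$, and apply its actions from $R_0$. The actual end-of-day levels lie in $\mathcal R(D)$. Spread each day's spill evenly over its hours. Every hourly level is then within $D$ of the linear interpolation between the day's initial and final levels, and is therefore feasible. If the auxiliary process stops, stand still until the end. The actual terminal value falls short of the auxiliary payoff by at most $\Lambda_0b$. Since $2b\le K$, the claim follows. □

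With $n=\max\{2,\lceil\log_2(T\Omega/\rho)\rceil\}$, the last term is at most $7\rho$, and $K$ amounts to logarithmically many days of flow. If $R_0\in\mathcal R(K')$ for some $K'\ge K$, concavity also gives $W-W^{[K]}\le\Omega K/K'$.

## 5. Structural Insights

### 5.1. Seasonal Prices

Theorem 1 reduces the order of the gap to a property of the relaxed problem. Every cycle takes at least $Q/\bar d$ hours, so under Assumption 1,
$$\Delta\le C(1+T/Q).$$

This order is attained. Take $\mathrm{IN}=0$, $\eta^\pm=1$, $\bar c=\bar d$, $\Phi=0$ and $R_0=0$. Let the price errors be independent copies of a centered t-variable $\zeta$ with finite mean. Let the mean price alternate between $0$ and $\mu>4\mathbb E|\zeta|$, starting with $0$, over an even number of seasons of $2Q/(H\bar d)$ days each, this length being an integer.

The net release in a season is at most $Q$, so $W\le TH\bar d(\mu/4+\mathbb E|\zeta|)$. With floor $-Q$, the operator can pump throughout the cheap seasons and generate throughout the others, so $W^{-Q}\ge TH\bar d\mu/2$. By concavity, $m\ge(W^{-Q}-W)/Q$, which is at least a positive multiple of $T/Q$.

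### 5.2. Stationary Prices

Without seasons, the gap is much smaller. The proof passes through a $Q^{-2}$ law of the kind that Berry and Gallager (2002) found for buffered transmission.

PROPOSITION 5. *Let Assumption 1 hold. Suppose that all days have the same inflow and price law, and that the hourly prices are independent with continuous positive densities. Suppose also that water is scarce, in the sense that*
$$H\,\mathrm{IN}<\sum_h\big(\bar d\,\mathbb P(p_h>0)-\bar c\,\mathbb P(p_h<0)\big).$$
*Then $1+\Delta\asymp1+T/Q^3$, with constants that may also depend on this inflow and price law.*

*Proof.* For bounded $Q$, the claim follows from Proposition 2(a) and Section 5.1. Let $Q$ be large, and normalize $\Phi(0)=0$. The function
$$\Gamma(\theta)=\sum_h\mathbb E\varphi(p_h,\theta)+\theta H\,\mathrm{IN}$$
has a continuous positive second derivative. By scarcity, it attains its minimum $\Gamma^*$ at some $\theta^*>0$. For some $c_0>0$, we have $\Gamma(\theta^*+s)\ge\Gamma^*+c_0\min\{s^2,|s|\}$ for all $s$. We claim that, for some $c_1>0$ and every initial level,
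$$c_1T/Q^2-CQ\ \le\ T\Gamma^*-W\ \le\ CT/Q^2+CQ. \tag{13}$$

*Left inequality.* Along $\pi^*$, let $\ell$ be the expected sum over all hours of the nonnegative terms $\varphi(p_h,\theta^*)-(p_hy_h-\theta^*u_h)+\theta^*o_h$. The water balance gives $|T\Gamma^*-W-\ell|\le CQ$.

Write $R_t-R_{t-1}=\zeta_t+\epsilon_t$, where $\zeta_t$ is the change that the threshold $\theta^*$ would produce without reservoir limits. The $\zeta_t$ are independent, with mean zero, common variance $\sigma^2>0$ and $|\zeta_t|\le D$. Expanding $R_t^2$ gives
$$Q^2\ge T\sigma^2-2(Q+D)\sum_t\mathbb E|\epsilon_t| .$$
A unit of deviation from the threshold rule contributes $|\eta^\pm p_h-\theta^*|$ to $\ell$, and a unit of spill contributes $\theta^*$. Since densities are bounded, $\sum_t\mathbb E|\epsilon_t|\le CTs+\ell/s$ for $0<s\le\theta^*$. Taking $s$ to be a small multiple of $1/Q$ yields $\ell\ge c_1T/Q^2-C$.

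*Right inequality.* Put $x_1=R+2D$, $x_2=Q-R+2D$, $z=\min\{x_1,x_2\}$ and $\psi(R)=\theta^*R+A\log(x_1x_2)$, where $A\ge16D^2/c_0$. If $R$ is at distance at least $\max\{D,8D^2/c_0\}$ from both limits, use the threshold $\psi'(R)$. By Taylor's formula, the expected revenue plus the expected change of $\psi$ is at least
$$\Gamma(\psi'(R))-4AD^2/z^2 .$$
If $z\ge Q/4$, this is at least $\Gamma^*-64AD^2/Q^2$. If $z<Q/4$, then $|\psi'(R)-\theta^*|\ge A/(2z)$, and it is at least $\Gamma^*$.

Closer to a limit, pump or generate all day so as to move away from it. For large $Q$, this raises $\log(x_1x_2)$ by at least a positive constant that does not depend on $A$. The same sum is then at least $\Gamma^*$ once $A$ is large. Since $\psi$ varies by at most $CQ$, summing over days proves (13).

Finally, (10) with $a=Q/2$, together with (13) for the volumes $Q$ and $Q/2$, gives $m\le C(1+T/Q^3)$. Concavity gives $m\ge(W^{-kQ}-W)/(kQ)$. For a large constant $k$, (13) for the volumes $Q$ and $(k+1)Q$ then gives $m\ge c_2T/Q^3-C$ with $c_2>0$. Theorem 1 completes the proof. □

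### 5.3. Fixed Breakpoints

The lower bound of Theorem 1 holds for any restricted class of bidding curves. The upper bound needs free breakpoints. To see this, take identical days with positive price densities, a linear increasing terminal value, and reservoir limits that cannot be reached. Then $Z=0$ and the hours decouple.

The expected loss in an hour vanishes only if the curve agrees almost everywhere with the optimal step function. For piecewise-linear curves on a fixed price grid, this loss is a positive, continuous and coercive function of the bid volumes, so its minimum is positive. The gap is then proportional to $T$. A fixed grid can thus cost a constant per day, whereas the hourly format itself costs a constant per cycle.

## 6. Conclusion

We studied the error of the relaxation on which ADDP is built. For a single pumped-storage reservoir under Assumption 1, with free breakpoints, it has the order of the number of full storage cycles and of the marginal value of volume, up to an additive constant. Bids with three operating states attain this order for all minimum loads. For networks with enough room around the initial levels, and arbitrary integrable prices, we obtained an upper bound with a logarithmic reserve.

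The constants in our proofs are large, so the results determine orders of growth and do not certify the percentages in the case study of LWM. The upper bounds use policies based on smoothed value functions, and we have not shown that the unsmoothed ADDP policy attains them. For networks, we have neither removed the logarithm nor proved a matching lower bound for each instance. Both questions are left for future work.
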